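\documentclass[11pt,leqno]{article}
\usepackage{amssymb,amsthm,amsmath,natbib}
\usepackage[margin=2.7cm]{geometry}
\allowdisplaybreaks
\def\E{\mathbb{E}}
\def\P{\mathbb{P}}
\def\d{\mathrm{d}}
\def\I{\mathcal{I}_n}
\def\V{\mathcal{V}}
\def\eps{\varepsilon}
\DeclareMathOperator{\Cov}{Cov}
\newcommand{\cdist}{\stackrel{d}{\rightarrow}}
\newcommand{\fl}[1]{\lfloor #1\rfloor}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\title{\bf Fractional clustering dynamics in normalised generalised gamma populations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{center}
\begin{minipage}{.8\textwidth}
\footnotesize\noindent
A normalised generalised gamma sample of size $n$ is the equilibrium of a Moran population model. Ruggiero and Sordello replaced the number of clusters in this model by a Markov chain, and obtained a diffusion limit for that chain over $n^{1+\alpha}$ steps. We remove the replacement. For the true number of clusters we prove a law of large numbers and a functional central limit theorem, in and out of equilibrium, on every time scale strictly between $n$ and $n^2$. The first order limit solves a singular fractional integral equation, and the fluctuations solve its linearisation with an explicit Gaussian noise. In equilibrium they are a mixture of fractional Brownian motions with Hurst index $\alpha/2$. Starting from one cluster, the number of clusters after $m$ steps is asymptotic to an explicit multiple of $(n^{1-\alpha}m^{\alpha})^{\alpha/(1+\alpha)}$.
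\end{minipage}
\end{center}

\section{Introduction}

In a Bayesian nonparametric mixture, observations are clustered through the ties among latent variables $X_1,\dots,X_n$ drawn from a discrete random probability measure. Under the normalised generalised gamma prior $\mathrm{GG}(\beta,\alpha)$ of \citet{LMP07}, the number $K_n$ of clusters has order $n^\alpha$, and $K_n/n^\alpha$ converges almost surely to a positive random variable, the $\alpha$-diversity.

The sample can be made to depend on time by repeatedly redrawing a random coordinate from its full conditional distribution. This is both a Moran population model and a random scan Gibbs sampler. Its number of clusters is not Markov, because the chance of losing a cluster depends on the number $M_{1,n}$ of singletons. \citet{RS16} substitute $\alpha K_n$ for $M_{1,n}$ and expand the urn weights. Their main theorem states that the resulting birth and death chain, divided by $n^\alpha$ and observed at step $\fl{n^{1+\alpha}t}$, converges to the solution of
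\begin{equation}\label{RS}
\d S(t)=\beta S(t)^{-1/\alpha}\d t+\sqrt{2\alpha S(t)}\,\d B(t).
\end{equation}
This leaves open what the population itself does on that scale.

In this paper we answer that question, with neither approximation and for all time scales $m_n$ such that $n\ll m_n\ll n^2$. Theorem \ref{main} shows that the rescaled number of clusters converges to the solution of
\[
y(t)=\varphi(t)+\lambda\int_0^t(t-r)^{\alpha-1}\{\beta/y(r)\}^{1/\alpha}\d r,
\]
and identifies the Gaussian fluctuations. Here $\varphi$ summarises the initial cluster sizes and $\lambda\ge0$ depends on the scaling. The singular drift of \eqref{RS} thus survives, but it acts through a memory kernel and matters only far below the level $n^\alpha$. The initial state may be far from equilibrium, and may sit at the singularity $y(0)=0$. Theorem \ref{cond} treats samples conditioned on any number $O(n^\alpha)$ of clusters. In the stationary case, on the time scale of \eqref{RS}, it gives
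\[
\frac{K_n(\fl{n^{1+\alpha}t})-K_n(0)}{n^{\alpha(1+\alpha)/2}}\cdist\sqrt{2S(0)}\,B_{\alpha/2}(t),
\]
where $S(0)$ is the $\alpha$-diversity and $B_{\alpha/2}$ is an independent fractional Brownian motion with Hurst index $\alpha/2$. In particular, \eqref{RS} describes the substitute chain only.

The substitution of $\alpha K_n$ for $M_{1,n}$ also underlies the diffusion limits of \citet{RWF13} and \citet{R14}. For Pitman--Yor priors, \citet{P09} found the limit of the cluster frequencies on the scale $n^2$, which is not considered here, and \citet{FRSW22} proved that the diversity of the limit evolves continuously. In their construction diversities are local times of spectrally positive stable processes. \citet{X21} obtained stochastic Volterra equations with a fractional kernel for such local times, and \citet{R91} obtained fractional Brownian limits for local times in the symmetric case. These are the closest precedents we know for the form of our limits. Central limit theorems for the number of clusters in a growing sample, without resampling, can be found in \citet{DW16}, \citet{BF24} and \citet{W26}.

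\section{Preliminaries on generalised gamma urn schemes}

Fix $\alpha\in(0,1)$ and $\beta>0$, and put $\gamma=\alpha/(1+\alpha)$. Then $\gamma<\min(\alpha,1/2)$ and $\alpha-\gamma=\alpha\gamma$. Throughout, $n$ is large and $C$ is a positive constant which does not depend on $n$ and may change from line to line.

A $\mathrm{GG}(\beta,\alpha)$ sample induces a given partition of $\{1,\dots,n\}$, with block sizes $n_1,\dots,n_k$, with probability $V_{n,k}\prod_j(1-\alpha)_{n_j-1}$. Here $(x)_j$ is the rising factorial and
\begin{equation}\label{Vnk}
V_{n,k}=\frac{e^\beta\alpha^{k-1}}{\Gamma(n)}\int_\beta^\infty x^{k-1}e^{-x}(1-u(x))^{n-1}\d x,\qquad u(x)=(\beta/x)^{1/\alpha}.
\end{equation}
Expanding the power gives the sum of incomplete gamma functions in \citet{LMP07}. For real $k$, let $\E_{n,k}$ refer to the density of $x$ proportional to the integrand, and define
\begin{equation}\label{theta}
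\theta_n(k)=\alpha(\E_{n,k}[x]-k)=\E_{n,k}[\psi(x)],\qquad \psi=\frac{(n-1)u}{1-u}.
\end{equation}
The second equality is an integration by parts. We have $V_{n,k+1}/V_{n,k}=\theta_n(k)+\alpha k$. Hence, given $n-1$ observations in $k$ clusters, the last one starts a new cluster, or joins a given cluster of size $j$, with respective probabilities
\begin{equation}\label{urn}
\frac{\theta_n(k)+\alpha k}{\theta_n(k)+n-1},\qquad\frac{j-\alpha}{\theta_n(k)+n-1}.
\end{equation}
Expansions of these weights for $k$ of order $n^\alpha$ are given by \citet{RWF13} and \citet{AFNT17}. We need smaller $k$ as well. In the parametrisation \eqref{Vnk}, the constant which appears below is $\beta^{1/\alpha}$, where \eqref{RS} has $\beta$.

\begin{lemma}\label{weights}
We have $\theta_n>0$ and $-\alpha\le\theta_n'\le0$. If $n\to\infty$ and $k/n^\gamma\to\infty$, then
\begin{equation}\label{asym}
\theta_n(k)\sim n(\beta/k)^{1/\alpha},\qquad\theta_n'(k)\sim-\theta_n(k)/(\alpha k).
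\end{equation}
Moreover, for all $k\ge0$,
\begin{equation}\label{two}
C^{-1}n(k\vee n^\gamma)^{-1/\alpha}\le\theta_n(k)\le Cn(k\vee n^\gamma)^{-1/\alpha}\le Cn^\gamma.
\end{equation}
\end{lemma}

\begin{proof}
Differentiating \eqref{theta} gives $\theta_n'=\alpha\Cov(x,\log x)-\alpha=\Cov(\psi,\log x)$. The first assertion follows because $\psi$ is positive and decreasing.

Up to a constant, $\log x$ has the concave log-density $\Lambda=k\log x-x+(n-1)\log(1-u)$. Its derivatives with respect to $\log x$ are
\[
\Lambda'=k-x+\psi/\alpha,\qquad\Lambda''=-x-\psi/\{\alpha^2(1-u)\}.
\]
Let $k/n^\gamma\to\infty$, so that $\psi(k)=o(k)$. The maximiser $x_0$ satisfies $k\le x_0\le k+\psi(k)/\alpha$, whence $x_0\sim k$ and $\psi(x_0)\sim n(\beta/k)^{1/\alpha}$. Write $x=x_0e^{t/\sqrt k}$. Then $\Lambda''/k\to-1$ and $u\to0$ locally uniformly in $t$. Both $e^{\Lambda-\max\Lambda}$ and $e^{\Lambda-\max\Lambda}/(1-u)$ therefore tend locally uniformly to $e^{-t^2/2}$. Being log-concave in $t$, they are eventually bounded by $Ce^{-|t|}$. Also,
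\[
\sqrt k\Big(\frac{\psi(x)}{\psi(x_0)}-1\Big)=\frac{\sqrt k\,(e^{-t/(\alpha\sqrt k)}-1)}{1-u}\to-\frac t\alpha ,
\]
and the numerator on the right is eventually at most $|t|e^{|t|/2}/\alpha$ in modulus. Dominated convergence gives $\E_{n,k}[\psi]/\psi(x_0)\to1$ and $k\Cov(\psi,\log x)/\psi(x_0)\to-1/\alpha$, which is \eqref{asym}.

It follows that \eqref{two} holds for $k\ge C_0n^\gamma$ with $C_0$ large. The bounds on $\theta_n'$ extend it to $0\le k\le C_0n^\gamma$.
\end{proof}

Let $Q_{n,k}$ be the law of the cluster sizes given $K_n=k$. Let $\xi_1,\xi_2,\dots$ be independent, with
\[
\P(\xi_1=j)=p_j=\frac{\alpha(1-\alpha)_{j-1}}{j!}\sim\frac{\alpha j^{-1-\alpha}}{\Gamma(1-\alpha)},\qquad \E z^{\xi_1}=1-(1-z)^\alpha,
\]
and set $\Sigma_k=\xi_1+\dots+\xi_k$ and $P_k(j)=\P(\Sigma_k=j)$. Listed in random order, the sizes under $Q_{n,k}$ have the law of $(\xi_1,\dots,\xi_k)$ given $\Sigma_k=n$ \citep[Section 1.5]{P06}. We shall use two local limit theorems:
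\begin{align}
&\sup_j|k^{1/\alpha}P_k(j)-f_\alpha(jk^{-1/\alpha})|\to0&&\text{as }k\to\infty,\label{llt}\\
&P_k(n)\sim kp_n&&\text{as }n\to\infty,\ 1\le k=o(n^\alpha).\label{lld}
\end{align}
Here $f_\alpha$ is the stable density with Laplace transform $e^{-s^\alpha}$. It is bounded and continuous on $\mathbb R$, and positive on $(0,\infty)$. See \citet[\S50]{GK54} for \eqref{llt} and \citet{D97} for \eqref{lld}.

\section{The population model and its exact group dynamics}

Let $\Pi_n(m)$ be the collection of cluster sizes after $m$ steps, and $K_n(m)$ their number. At each step a uniformly chosen individual is removed and a new one is added according to \eqref{urn}.

We embed $K_n$ in a family of statistics on which the dynamics act almost by translation. For cluster sizes $\pi=(n_1,\dots,n_k)$ with sum $n$, and $a\ge0$, put
\[
z_a=\frac a{1+a},\qquad h_a(j)=(1+a)^\alpha(1-z_a^j),\qquad F_a(\pi)=\sum_ih_a(n_i),
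\]
with $0^0=1$. Thus $F_0(\pi)=k$. With $z=z_a$, write also
\[
G_a=\sum_i(1-z^{n_i}),\qquad A_a=\sum_in_iz^{n_i-1},\qquad
\eps_a=\frac{(1+a)^{1-\alpha}F_a}{n}=\frac1n\sum_i\sum_{j<n_i}z^j .
\]
Note that $\eps_a\le1$ and that $\eps_a$ is nondecreasing in $a$. The binomial inequality
\begin{equation}\label{binom}
j(1-z)z^{j-1}+\tbinom j2(1-z)^2z^{j-2}\le1-z^j
\end{equation}
gives $A_a\le n\eps_a$. Differentiation, followed by \eqref{binom}, gives
\begin{equation}\label{deriv}
\partial_aF_a=(1+a)^{\alpha-1}\{\alpha G_a-(1-z)A_a\},\qquad
|\partial_aF_a|\le\frac{F_a}{1+a},\qquad|\partial_a^2F_a|\le\frac{CF_a}{(1+a)^2}.
\end{equation}
In particular, for $a\le b$, both $F_a/F_b$ and $F_b/F_a$ are at most $(1+b)/(1+a)$.

\begin{lemma}\label{step}
Let $\pi'$ be obtained from $\pi$ in one step, and put $\Delta_a=F_a(\pi')-F_a(\pi)$ and $\theta=\theta_n(F_0(\pi))$. Then $|\Delta_a|\le1$. Uniformly in $\pi$ and $0\le a\le b$, with $c=ab/(1+a+b)$ and the right-hand sides evaluated at $\pi$,
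\begin{align}
\E F_a(\pi')&=F_{a+1/n}+n^{-1}(1+a)^{\alpha-1}\{\theta+O(1+\theta\eps_a)\},\label{drift}\\
\E\Delta_a^2+(1+a)^2\E(\partial_a\Delta_a)^2&\le Cn^{-1}(1+a)^{\alpha-1}(F_a+n^\gamma),\label{var}\\
\Cov(\Delta_a,\Delta_b)&=2n^{-1}(1+a+b)^{\alpha-1}\{\alpha F_c-(1+c)\partial_cF_c\}\label{cov}\\
&\quad+\{(1+a)(1+b)\}^{\alpha-1}O\Big(\eps_b^2+\frac{\eps_b}{1+c}+n^{\gamma-1}\Big).\nonumber
\end{align}
\end{lemma}

\begin{proof}
Let $\pi^-$ be the state after the removal. Let $J$ and $J'$ be the sizes in $\pi^-$ of the clusters which lose and gain an individual, with size $0$ for a vanished or a new cluster. With $z=z_a$,
\[
\Delta_a=(1+a)^{\alpha-1}(z^{J'}-z^J),\qquad\E z^J=A_a/n\le\eps_a .
\]
Put $H_a=\alpha G_a+zA_a$, so that $H_a\le n\eps_a$. By \eqref{urn},
\[
\E[z^{J'}\mid\pi^-]=\frac{\theta^-+H_a(\pi^-)}{\theta^-+n-1},\qquad\theta^-=\theta_n(F_0(\pi^-)).
\]
Lemma \ref{weights} gives $|\theta^--\theta|\le1$ and $\theta^2\le Cn$. Furthermore,
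\[
H_a(\pi)-H_a(\pi^-)=\{\alpha(1-z)+z\}z^J-J(1-z)z^J\in[-1,1].
\]
Hence
\begin{equation}\label{up}
n\E[z^{J'}\mid\pi^-]=\theta+H_a+O(1+\theta\eps_a)\le C(n\eps_a+n^\gamma).
\end{equation}
By \eqref{deriv}, $(1+a)^{\alpha-1}(H_a-A_a)=\partial_aF_a$ and $F_{a+1/n}=F_a+\partial_aF_a/n+O(F_a/n^2)$. Since $F_a/n\le(1+a)^{\alpha-1}$, this proves \eqref{drift}.

The bound on $\E\Delta_a^2$ follows from $(z^{J'}-z^J)^2\le z^{J'}+z^J$. Next,
\[
\partial_a\{(1+a)^{\alpha-1}z^j\}=(1+a)^{\alpha-2}\{j(1-z)z^{j-1}-(1-\alpha)z^j\},
\]
and the square of the last bracket is at most $j(1-z)z^{j-1}+z^j$. By \eqref{urn} and \eqref{binom}, the mean of $j(1-z)z^{j-1}$ is at most $C\eps_a$ both for $j=J$ and for $j=J'$. This proves \eqref{var}.

Finally, $z_az_b=z_c$ and $c\le a$. In $\Cov(z_a^{J'}-z_a^J,z_b^{J'}-z_b^J)$, the product of the means and the terms involving both $J$ and $J'$ are $O((\eps_b+n^{\gamma-1})^2)$, by \eqref{up}. The other terms add up to
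\[
\E z_c^J+\E z_c^{J'}=\frac{A_c+H_c+O(n^\gamma)}n=\frac{2A_c}n+O\Big(\frac{\eps_c}{1+c}+n^{\gamma-1}\Big).
\]
Now \eqref{cov} follows from $(1+a)(1+b)=(1+a+b)(1+c)$ and $(1+c)^{\alpha-1}A_c=\alpha F_c-(1+c)\partial_cF_c$.
\end{proof}

At $a=0$ we have $\partial_aF_a=\alpha K_n-M_{1,n}$. Substituting $\alpha K_n$ for $M_{1,n}$ thus discards the shift from $a$ to $a+1/n$ in \eqref{drift}. We keep the shift, and iterating it leads to a Volterra equation. Put
\[
\Phi_n(a)=F_a(\Pi_n(0)),\qquad\kappa_j=(1+j/n)^{\alpha-1},\qquad(\I x)(m)=\frac1n\sum_{i=1}^m\kappa_{m-i}\,x(i-1).
\]
For any input sequence $f$, the equation
\begin{equation}\label{disc}
k(m)=f(m)+(\I\theta_n(k))(m),\qquad m\ge0,
\end{equation}
determines a sequence $k$ recursively. Let $\bar k_n$ be the solution with input $\Phi_n(m/n)$, and set $\bar\Theta_n=\I\theta_n(\bar k_n)$.

The next lemma controls the singularity of the drift. It is a discrete form of the maximum principle for completely positive kernels, for which see \citet{CN81}.

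\begin{lemma}\label{maxp}
{\rm(i)} If $0\le q(i)\le\alpha$ for all $i$ and $v+\I(qv)=w$, then $|v(m)-w(m)|\le\max_{j<m}|w(j)|$ for $m\ge1$.

{\rm(ii)} For every initial state and every $m\ge0$, we have $\theta_n(\bar k_n(m))\le Cn^\gamma(1+m/n)^{-\gamma}$.
\end{lemma}

\begin{proof}
The sequence $\kappa$ is log-convex and bounded, with $\kappa_0=1$. By the theorem of \citet{K28}, there are $\rho_j\ge0$ with $\sum_j\rho_j\le1$ and $\kappa_m=\sum_{j=1}^m\rho_j\kappa_{m-j}$ for $m\ge1$. Here $\rho_1=\kappa_1\ge\alpha/n$. Thus $X=\I x$ is equivalent to $X(0)=0$ and
\begin{equation}\label{renew}
X(m)=\sum_{j=1}^m\rho_jX(m-j)+x(m-1)/n,\qquad m\ge1.
\end{equation}
For (i), take $X=v-w$ and $x=-q(X+w)$. Then $X(m)$ is a combination of the earlier values of $X$ and of $-w(m-1)$, with nonnegative weights of sum at most one. The claim follows by induction.

For (ii), by \eqref{two} we may assume $a=m/n\ge1$. Put $l=\fl{m/2}$. Then $\Phi_n(i/n)\le2\Phi_n(a)$ for $m-l\le i\le m$. Let $X$ solve $X=\I\theta_n(2\Phi_n(a)+X)$. The expression $\rho_1x+\theta_n(f+x)/n$ is nondecreasing in $x$ and nonincreasing in $f$. Induction in \eqref{renew} therefore shows that $X$ is nondecreasing and that $\bar\Theta_n(m-l+i)\ge X(i)$ for $i\le l$. With $k=\bar k_n(m)$, we obtain
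\[
k\ge X(l)\ge\theta_n(2\Phi_n(a)+X(l))\,\frac1n\sum_{j<l}\kappa_j\ge C^{-1}a^\alpha\theta_n(2k).
\]
By \eqref{two}, $\theta_n(2k)\ge\theta_n(k)/C$ and $k\le C(n/\theta_n(k))^\alpha$. Hence $\theta_n(k)^{1+\alpha}\le C(n/a)^\alpha$.
\end{proof}

We now fix a time scale $m_n$ and a scale $L_n$ for the number of clusters. Put
\[
\tau_n=m_n/n,\qquad\ell_n=(n\tau_n^\alpha)^\gamma,\qquad\sigma_n=(L_n\tau_n^\alpha)^{1/2},\qquad\delta_n=L_n\tau_n^{1-\alpha}/n,
\]
and assume from now on that
\begin{equation}\label{scales}
\tau_n\to\infty,\qquad\tau_n/n\to0,\qquad\delta_n\to0,\qquad(\ell_n/L_n)^{1/\gamma}\to\lambda\in[0,\infty).
\end{equation}
For any $n\ll m_n\ll n^2$, one may take $L_n=n^\alpha$, with $\lambda=0$, or $L_n=\ell_n=o(n^\alpha)$, with $\lambda=1$. From $\ell_n=\tau_n^\alpha(n/\tau_n)^\gamma$ we get
\begin{equation}\label{orders}
n^\gamma=o(L_n),\qquad\frac{\tau_n^\alpha}{\sigma_n}=\frac{\sigma_n}{L_n}\to0,\qquad
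\frac{\ell_n\delta_n}{\sigma_n}=\delta_n^{1/2}\Big(\frac{\tau_n}n\Big)^{1/2-\gamma}\to0 .
\end{equation}
For a sequence $x$ we write $x[t]=x(\fl{m_nt})$. Convergence of functions of $t$ is locally uniform on $[0,\infty)$. Convergence in distribution of processes is in the Skorohod space, and all limits are continuous.

In the rest of this section the initial states are deterministic and satisfy
\begin{equation}\label{init}
\Phi_n(\tau_n\,\cdot)/L_n\to\varphi,\qquad\text{where }\lambda>0\text{ or }\varphi\not\equiv0 .
\end{equation}
The function $\varphi$ is continuous. By \eqref{deriv} it is $C^1$ on $(0,\infty)$, where it is either positive or identically zero. Let $\mu(y)=\lambda(\beta/y)^{1/\alpha}$, with $\mu\equiv0$ if $\lambda=0$. The limit equations are
\begin{align}
y(t)&=\varphi(t)+\int_0^t(t-r)^{\alpha-1}\mu(y(r))\,\d r,\label{y}\\
v(t)&=w(t)+\int_0^t(t-r)^{\alpha-1}\mu'(y(r))\,v(r)\,\d r.\label{lin}
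\end{align}
Let $\mathcal C_0$ denote the continuous functions which vanish at $0$.

\begin{proposition}\label{limits}
{\rm(i)} Equation \eqref{y} has a unique continuous solution $y\ge0$ such that $\mu(y)$ is locally square integrable. It is positive on $(0,\infty)$, and $\bar k_n[\cdot]/L_n\to y$. Moreover, $\bar\Theta_n[t]\le C\ell_nt^{\alpha\gamma}$.

{\rm(ii)} For each $w\in\mathcal C_0$, equation \eqref{lin} has a unique solution $v=\mathcal Rw$ in $\mathcal C_0$, and $\mathcal R$ is linear and continuous.

{\rm(iii)} Let $k_n,\tilde k_n$ solve \eqref{disc} with inputs $f_n,\tilde f_n$. Suppose that $k_n[\cdot]/L_n\to y$, $\tilde k_n[\cdot]/L_n\to y$ and $(f_n-\tilde f_n)[\cdot]/\sigma_n\to w\in\mathcal C_0$. Then $(k_n-\tilde k_n)[\cdot]/\sigma_n\to\mathcal Rw$.
\end{proposition}

\begin{proof}
We work on $[0,T]$, with the supremum norm $\|\cdot\|$. The quantity $\tau_n^{-\alpha}(\I x)[t]$ is the integral of $x[r]$ over $(0,t)$ against a kernel lying between $(t-r+1/\tau_n)^{\alpha-1}\mathbf 1_{\{t-r\ge1/m_n\}}$ and $(t-r)^{\alpha-1}$. Suppose that $x_n[\cdot]$ is bounded in $L^p[0,T]$ for some $p>1/\alpha$. H\"older's inequality then gives, uniformly in $t$,
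\begin{equation}\label{riem}
\tau_n^{-\alpha}(\I x_n)[t]=\int_0^t(t-r)^{\alpha-1}x_n[r]\,\d r+o(1),
\end{equation}
and shows that these integrals are equicontinuous in $t$.

(i) Take $x_n=\tau_n^\alpha\theta_n(\bar k_n)/L_n$. Lemma \ref{maxp}(ii) gives $x_n[r]\le C(\ell_n/L_n)r^{-\gamma}$. This yields the bound on $\bar\Theta_n$ and settles the case $\lambda=0$.

Let $\lambda>0$. Since $\gamma<\alpha$, \eqref{riem} applies, so every subsequence of $\bar k_n[\cdot]/L_n$ has a further subsequence converging uniformly to a continuous $y$. Lemma \ref{maxp}(ii) and \eqref{two} give $y(r)\ge r^{\alpha\gamma}/C$. By \eqref{asym}, $x_n[r]\to\mu(y(r))$ for $r>0$, and \eqref{y} follows by dominated convergence. Also $\mu(y(r))\le Cr^{-\gamma}$ is square integrable. If $\tilde y$ is another solution and $x=\mu(y)-\mu(\tilde y)$, then
\[
\int_0^Tx(t)\{y(t)-\tilde y(t)\}\d t=\frac12\int_0^T\!\!\int_0^T|t-r|^{\alpha-1}x(t)x(r)\,\d r\,\d t\ge0,
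\]
because the Riesz kernel is positive definite. As $\mu$ is strictly decreasing, $y=\tilde y$.

(ii) and (iii). Write \eqref{lin} as $(I+\V)v=w$. Since $|\mu'(y(r))|\le Cr^{-\alpha}$, the operator $\V$ is bounded for $\|\cdot\|$. Let $\mathcal C_{00}$ be the dense subspace of $\mathcal C_0$ formed by the functions vanishing near $0$. Away from $0$ the coefficient $\mu'(y)$ is bounded, so Picard iteration shows that $I+\V$ maps $\mathcal C_{00}$ onto itself.

In the setting of (iii), put $v_n=(k_n-\tilde k_n)/\sigma_n$. By the mean value theorem,
\[
(I+\V_n)v_n=(f_n-\tilde f_n)/\sigma_n,\qquad\V_nv=\I(q_nv),
\]
where $0\le q_n\le\alpha$. By \eqref{asym}, $\tau_n^\alpha q_n[r]\to-\mu'(y(r))$ uniformly on compact subsets of $(0,T]$. Sampling functions at the points $i/m_n$, we deduce from \eqref{riem} that $\V_nv\to\V v$ uniformly for each $v\in\mathcal C_{00}$. Lemma \ref{maxp}(i) gives $\|v\|\le2\|(I+\V_n)v\|$ for all sequences $v$.

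The choice $k_n=\tilde k_n=\bar k_n$ now shows that $\|v\|\le2\|(I+\V)v\|$ on $\mathcal C_{00}$, hence on $\mathcal C_0$. The range of $I+\V$ is then closed and dense, which proves (ii). For general $k_n,\tilde k_n$ and any $v\in\mathcal C_{00}$,
\[
\limsup_n\|v_n[\cdot]-v\|\le2\|w-(I+\V)v\|.
\]
Letting $v\to\mathcal Rw$ proves (iii).
\end{proof}

We can now state the main result.

\begin{theorem}\label{main}
Assume \eqref{scales} and \eqref{init}, and let $y$ solve \eqref{y}. Then
\[
\frac{K_n(\fl{m_n\,\cdot})}{L_n}\to y\quad\text{in probability},\qquad
\frac{K_n(\fl{m_n\,\cdot})-\bar k_n(\fl{m_n\,\cdot})}{\sigma_n}\cdist\mathcal RW,
\]
where $W$ is a continuous centred Gaussian process with $W(0)=0$ and, for $0<t\le t'$,
\begin{equation}\label{W}
\begin{split}
\E W(t)W(t')={}&(t+t')^\alpha\varphi\Big(\frac{tt'}{t+t'}\Big)-(t'-t)^\alpha y(t)\\
&+\int_0^t(t+t'-2r)\{(t-r)(t'-r)\}^{\alpha-1}\mu(y(r))\,\d r .
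\end{split}
\end{equation}
If $\lambda=0$, then $y=\varphi$ and $\mathcal RW=W$.
\end{theorem}

\begin{proof}
Fix $T\ge1$, put $N=\fl{Tm_n}$, and drop the index $n$ from $\Pi,K,\tau,L,\ell,\sigma,\delta$. Define
\[
\Theta=\I\theta_n(K),\qquad W_n(m)=K(m)-\Phi_n(m/n)-\Theta(m).
\]
Thus $K$ solves \eqref{disc} with input $\Phi_n(m/n)+W_n(m)$. We shall prove that
\begin{equation}\label{goal}
K[\cdot]/L\to y\quad\text{in probability},\qquad W_n[\cdot]/\sigma\cdist W .
\end{equation}
The theorem then follows from Skorohod's representation and Proposition \ref{limits}(iii).

Choose $\omega_n\to\infty$ so slowly that $\omega_n\sigma\le L$ and $\omega_n\delta\to0$. Let
\[
\zeta=N\wedge\min\{m:|W_n(m)|>\omega_n\sigma\}.
\]
Lemma \ref{maxp}(i), applied to $v=K-\bar k_n$, gives
\begin{equation}\label{stab}
|\Theta(m)-\bar\Theta_n(m)|\le\max_{j<m}|W_n(j)|.
\end{equation}
In particular, $\Theta(m)\le C\ell+\omega_n\sigma\le CL$ for $m\le\zeta$.

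\medskip\noindent\emph{Step 1: decomposition and moments.}
Let $D_i(a)=F_a(\Pi(i))-\E[F_a(\Pi(i))\mid\Pi(i-1)]$. These are martingale differences, bounded by $2$. For $0\le x\le2T\tau$ and $m\le nx$, put $Y_m^x=F_{x-m/n}(\Pi(m))$. Summing \eqref{drift} gives
\begin{equation}\label{dec}
Y_m^x=\Phi_n(x)+\frac1n\sum_{i=1}^m\Big(1+x-\frac in\Big)^{\alpha-1}\theta_n(K(i-1))+\sum_{i=1}^mD_i\Big(x-\frac in\Big)+R_m^x .
\end{equation}
The second term is at most $\Theta(m)$. Since $\eps_a$ is monotone in $a$,
\begin{equation}\label{rem}
|R_m^x|\le C\tau^\alpha+C\Theta(m)\max_{i<m}\eps_{2T\tau-i/n}(\Pi(i)).
\end{equation}
So for $m\le\zeta$, all terms on the right of \eqref{dec} except the martingale are bounded by $CL$.

For $p\ge2$ and a martingale $M$ started at $0$, with increments bounded by $4$ and total predictable variation $\langle M\rangle$, Burkholder's inequality \citep[Theorem 2.11]{HH80} gives
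\begin{equation}\label{burk}
\|\max|M|\|_p\le C_p\big(\|\langle M\rangle\|_{p/2}^{1/2}+1\big).
\end{equation}
Let $Y_*^x=\max_{m\le\zeta\wedge nx}Y_m^x$, which is at most $n$. By \eqref{var}, the martingale in \eqref{dec}, stopped at $\zeta$, has predictable variation at most $C\tau^\alpha(Y_*^x+L)$. Hence $\|Y_*^x\|_p\le CL+C\{\tau^\alpha(\|Y_*^x\|_p+L)\}^{1/2}$. As $\tau^\alpha=o(L)$, we obtain, uniformly in $x$,
\begin{equation}\label{mom}
\|Y_*^x\|_p\le CL,\qquad\Big\|\max_{m\le\zeta\wedge nx}\Big|\sum_{i\le m}D_i(x-i/n)\Big|\Big\|_p\le C\sigma .
\end{equation}
For $m\le\zeta$, the maximum in \eqref{rem} is at most $C\delta Y_*^{2T\tau}/L=O_P(\delta)$. By \eqref{orders},
\begin{equation}\label{rem2}
\sup_{x\le 2T\tau}\ \max_{m\le\zeta\wedge nx}|R_m^x|=O_P(\tau^\alpha+\ell\delta+\omega_n\sigma\delta)=o_P(\sigma).
\end{equation}

\medskip\noindent\emph{Step 2: tightness.}
Put $M_n(m)=\sum_{i\le m\wedge\zeta}D_i((m-i)/n)$. For $m<m'\le N$, let $d=(m'-m)/n$ and $a_i=(m-i)/n$. Then
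\[
M_n(m')-M_n(m)=\sum_{i\le m\wedge\zeta}\{D_i(a_i+d)-D_i(a_i)\}+\sum_{m<i\le m'\wedge\zeta}D_i(a_i+d).
\]
By \eqref{var} and \eqref{mom}, the predictable variation of the second sum has $L^{p/2}$ norm at most $CLd^\alpha$. In the first sum, write $\Delta_{a+d}-\Delta_a=\int_a^{a+d}\partial_c\Delta_c\,\d c$. By Minkowski's inequality, \eqref{var} and \eqref{mom}, the corresponding norm is at most
\[
\frac{CL}n\sum_{i\le m}\Big(\int_{a_i}^{a_i+d}(1+c)^{(\alpha-3)/2}\d c\Big)^2
\le CL\int_0^\infty\min(x^{\alpha-1},d^2x^{\alpha-3})\,\d x\le CLd^\alpha .
\]
Thus \eqref{burk} yields
\begin{equation}\label{incr}
\|M_n(m')-M_n(m)\|_p\le C\Big\{\sigma\Big(\frac{m'-m}{m_n}\Big)^{\alpha/2}+1\Big\}.
\end{equation}
Consider the grid of multiples of $\lceil nL^{-1/\alpha}\rceil$. For distinct grid points the first term in braces is at least $1$. By Kolmogorov's criterion with $p>2/\alpha$, the linear interpolations of $M_n/\sigma$ along the grid, with time divided by $m_n$, are tight in $C[0,T]$. By \eqref{incr}, each $M_n(m)$ differs from the value at the preceding grid point by a variable of bounded $L^p$ norm. The maximum of these differences has norm at most $CN^{1/p}$. This is $o(\sigma)$ for large $p$, because $N\le n^2$ and $\sigma^2\ge n^\gamma$. So $M_n[\cdot]/\sigma$ is tight, with continuous limit points.

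\medskip\noindent\emph{Step 3: the law of large numbers.}
Taking $x=m/n$ in \eqref{dec} gives $W_n(m)=M_n(m)+R_m^{m/n}$ for $m\le\zeta$. By Step 2 and \eqref{rem2}, $\max_{m\le\zeta}|W_n(m)|=O_P(\sigma)$. Since $\omega_n\to\infty$, it follows that $\P(\zeta=N)\to1$, and then
\[
\max_{m\le N}|W_n(m)-M_n(m)|=o_P(\sigma).
\]
By \eqref{stab}, $\max_{m\le N}|K(m)-\bar k_n(m)|=O_P(\sigma)=o_P(L)$. Proposition \ref{limits}(i) now gives the first part of \eqref{goal}.

\medskip\noindent\emph{Step 4: the state at intermediate times.}
For $r,c>0$ define
\[
y(r,c)=\varphi(r+c)+\int_0^r(r+c-s)^{\alpha-1}\mu(y(s))\,\d s .
\]
Fix $r,c\in(0,T)$, let $c_n\to c$, and put $i=\lceil m_nr\rceil$ and $\chi_n(b)=F_{\tau b}(\Pi(i-1))/L$. We claim that
\begin{equation}\label{prof}
\chi_n(c_n)\to y(r,c),\qquad\chi_n'(c_n)\to\partial_cy(r,c)\qquad\text{in probability}.
\end{equation}
Use \eqref{dec} with $m=i-1$ and $x=\tau c_n+m/n$, and divide by $L$. The last two terms vanish in the limit, by \eqref{mom} and \eqref{rem2}. In the second term, the indices up to $\eta m_n$ contribute at most $\Theta[\eta]/L\le C\eta^{\alpha\gamma}+o_P(1)$. By Step 3 and \eqref{asym}, the contribution of the other indices converges to $\int_\eta^r(r+c-s)^{\alpha-1}\mu(y(s))\d s$. Letting $\eta\to0$ proves the first limit. The second follows from the first, because \eqref{deriv} gives
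\[
\big|\chi_n'(c_n)-\eta^{-1}\{\chi_n(c_n+\eta)-\chi_n(c_n)\}\big|\le C\eta\,\chi_n(c_n)/c_n^2\qquad(0<\eta\le c_n).
\]

\medskip\noindent\emph{Step 5: the covariance.}
Let $0<t\le t'\le T$. Regard $M_n[t]/\sigma$ and $M_n[t']/\sigma$ as sums over $i$ of martingale differences. Their predictable covariation is $\int_0^t\Gamma_n(r)\d r$, where $\Gamma_n(r)$ is $m_n$ times the conditional covariance of the two terms with index $i=\lceil m_nr\rceil$. By \eqref{var} and \eqref{mom}, $\|\Gamma_n(r)\|_2\le C(t-r)^{\alpha-1}$.

Fix $r\in(0,t)$, and now write $a=t-r$, $b=t'-r$ and $c=ab/(a+b)$. We apply \eqref{cov} with parameters asymptotic to $\tau a$, $\tau b$ and $\tau c$. Since $m_n\sigma^{-2}\tau^{2\alpha-2}=1/\delta$, its error term contributes $O_P(\delta+1/\tau+n^\gamma/L)=o_P(1)$ to $\Gamma_n(r)$. By \eqref{prof},
\[
\Gamma_n(r)\to\Gamma_\infty(r)=2(a+b)^{\alpha-1}\{\alpha y(r,c)-c\,\partial_cy(r,c)\}
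\]
in probability. The $L^2$ bound then gives $\int_0^t\Gamma_n\to\int_0^t\Gamma_\infty$ in $L^1$. As $\d(r+c)/\d r=2c/(a+b)$, direct differentiation shows that
\[
\Gamma_\infty(r)=-\frac{\d}{\d r}\{(a+b)^\alpha y(r,c)\}+(a+b)(ab)^{\alpha-1}\mu(y(r)).
\]
The function $y(r,c)$ tends to $\varphi(tt'/(t+t'))$ as $r\downarrow0$ and to $y(t)$ as $r\uparrow t$. Hence $\int_0^t\Gamma_\infty$ equals \eqref{W}.

The martingale differences are bounded by $2/\sigma\to0$. The martingale central limit theorem \citep[Corollary 3.1]{HH80} and the Cram\'er--Wold device give convergence of the finite dimensional distributions of $M_n[\cdot]/\sigma$ to those of $W$. With Steps 2 and 3, this completes the proof of \eqref{goal}.
\end{proof}

Unlike \eqref{RS}, the limit is not determined by the initial number of clusters. Take $L_n=n^\alpha$, and start from $\fl{(n/\tau_n)^\alpha}$ clusters of size $\fl{\tau_n}$ and one cluster containing everyone else. Then $K_n[t]/n^\alpha\to t^\alpha(1-e^{-1/t})$. By contrast, Corollary \ref{cor} below gives the limit $0$ for a generalised gamma sample conditioned on the same number of clusters.

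\section{Stationary and conditioned populations}

We now start from $Q_{n,k_n}$, so that only the number of clusters is prescribed. The stationary population is a mixture of such initial laws. The function $\Phi_n$ becomes random and adds a second source of noise. Let $U$ be the continuous centred Gaussian process with
\[
\E U(t)U(t')=t^\alpha+t'^\alpha-(t+t')^\alpha .
\]
This process occurs in the decomposition of fractional Brownian motion due to \citet{LN09}. It also arises from urn schemes in \citet{DW16}, and \citet{W26} proves a counterpart of the next result for Poisson--Dirichlet frequencies.

\begin{proposition}\label{static}
Assume \eqref{scales}, and let $\Pi_n(0)\sim Q_{n,k_n}$ with $k_n=O(n^\alpha)$ and $k_n/L_n\to y_0\in[0,\infty)$. Then $(\Phi_n(\tau_n\,\cdot)-k_n)/\sigma_n\cdist\sqrt{y_0}\,U$.
\end{proposition}

\begin{proof}
We begin with the unconditioned variables $\xi_j$. Their generating function gives
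\[
\E h_a(\xi_1)=1,\qquad\E h_a(\xi_1)h_b(\xi_1)=(1+a)^\alpha+(1+b)^\alpha-(1+a+b)^\alpha .
\]
So $h_b(\xi_1)-h_a(\xi_1)$ is centred, with variance $2(1+a+b)^\alpha-(1+2a)^\alpha-(1+2b)^\alpha\le|b-a|^\alpha$. It is bounded by $|b-a|^\alpha/\alpha$, since $|\partial_ah_a|\le(1+a)^{\alpha-1}$. For $l=O(L_n)$, put
\[
U_{n,l}(t)=\sigma_n^{-1}\sum_{j\le l}\{h_{\tau_nt}(\xi_j)-1\}.
\]
On $[0,T]$ the summands are $O(\tau_n^\alpha/\sigma_n)=o(1)$, and Rosenthal's inequality gives, for $p\ge2$,
\begin{equation}\label{ros}
\E|U_{n,l}(t)-U_{n,l}(t')|^p\le C(l/L_n)|t-t'|^{\alpha p/2}.
\end{equation}
By Lindeberg's theorem and Kolmogorov's criterion, $U_{n,l}\cdist\sqrt{x}\,U$ whenever $l/L_n\to x$.

It remains to condition on $\Sigma_k=n$, where $k=k_n$. Passing to subsequences, we may assume that $k/n^\alpha\to s$.

If $s=0$, we use the single large jump argument, as in \citet{AL11}. Under the conditional law at most one $\xi_j$ exceeds $n/2$. On the event that one does, delete it. The remaining $k-1$ variables have the subprobability density
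\[
kp_{n-\Sigma_{k-1}}\mathbf 1_{\{\Sigma_{k-1}<n/2\}}/P_k(n)
\]
with respect to their product law. Under that law $\Sigma_{k-1}/n\to0$ in probability, so the density tends to $1$ in probability by \eqref{lld}. By Scheff\'e's lemma the total variation distance tends to $0$. The deleted term is $O(\tau_n^\alpha/\sigma_n)$, and the claim follows.

If $s>0$, fix $\eta\in(0,1/3)$ and put $l=\fl{(1-\eta)k}$. The conditional law of $(\xi_1,\dots,\xi_l)$ has density $P_{k-l}(n-\Sigma_l)/P_k(n)$. By \eqref{llt}, this is a bounded continuous function of $\Sigma_l/n$, up to a uniformly small error. Under the product law, any joint limit of $(U_{n,l}(t_1),\dots,U_{n,l}(t_d))$ and $\Sigma_l/n$ is infinitely divisible. The first component is Gaussian and the second has no Gaussian part, so they are independent by the L\'evy--Khintchine formula. The bounded density preserves tightness. Hence $U_{n,l}\cdist\sqrt{(1-\eta)y_0}\,U$ under the conditional law too.

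By \eqref{llt} again, the last $k-l$ variables have a conditional density bounded independently of $\eta$. By \eqref{ros} with $p>2/\alpha$ and Kolmogorov's bound, the supremum of their contribution has $p$th moment at most $C\eta+o(1)$. Letting $\eta\to0$ completes the proof.
\end{proof}

\begin{theorem}\label{cond}
In the setting of Proposition \ref{static}, suppose that $y_0+\lambda>0$. Define $y$, $\mathcal R$ and $W$ with $\varphi\equiv y_0$, and let $\hat k_n$ solve \eqref{disc} with constant input $k_n$. Then $K_n[\cdot]/L_n\to y$ in probability, and
\[
(K_n[\cdot]-\hat k_n[\cdot])/\sigma_n\cdist\mathcal R(W+\sqrt{y_0}\,U),
\]
with $U$ independent of $W$.
\end{theorem}

\begin{proof}
By Skorohod's representation, we may assume that the convergence in Proposition \ref{static} is almost sure. Since $\sigma_n=o(L_n)$, condition \eqref{init} then holds almost surely with $\varphi\equiv y_0$. Conditionally on the initial states we obtain \eqref{goal}, with a limit law which does not depend on them. The inputs of $K_n$ and $\hat k_n$ in \eqref{disc} differ by $W_n(m)+\Phi_n(m/n)-k_n$. After rescaling, this converges to $W+\sqrt{y_0}\,U$, with independent summands. The proofs of Lemma \ref{maxp}(ii) and Proposition \ref{limits}(i) apply unchanged to a constant input, so $\hat k_n[\cdot]/L_n\to y$. Proposition \ref{limits}(iii) gives the result.
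\end{proof}

For any $k_n=O(n^\alpha)$, the choice $L_n=k_n+\ell_n$ meets these assumptions along subsequences. The theorem therefore covers every such sequence. Two cases are especially explicit.

\begin{corollary}\label{cor}
Let $m_n/n\to\infty$ and $m_n/n^2\to0$. Suppose that, given $K_n(0)=k$, the initial state has law $Q_{n,k}$.

{\rm(i)} If $K_n(0)/n^\alpha\cdist S(0)\in[0,\infty)$, then $K_n(\fl{m_n\,\cdot})/n^\alpha$ converges in distribution to the constant path $S(0)$. If moreover $S(0)>0$ almost surely, as in the stationary population, then jointly
\[
\frac{K_n(\fl{m_n\,\cdot})-K_n(0)}{m_n^{\alpha/2}}\cdist\sqrt{2S(0)}\,B_{\alpha/2}(\cdot),
\]
where $B_{\alpha/2}$ is a standard fractional Brownian motion with Hurst index $\alpha/2$, independent of $S(0)$.

{\rm(ii)} If $K_n(0)=k_n=o(\ell_n)$, for instance if all individuals start in one cluster, then, locally uniformly in probability,
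\[
\frac{K_n(\fl{m_nt})}{(n^{1-\alpha}m_n^\alpha)^{\alpha/(1+\alpha)}}\to(\beta\,b_\alpha^{\alpha})^{1/(1+\alpha)}\,t^{\alpha^2/(1+\alpha)},
\qquad b_\alpha=\frac{\Gamma(\alpha)\Gamma(1-\gamma)}{\Gamma(1+\alpha-\gamma)} .
\]
\end{corollary}

\begin{proof}
(i) By conditioning, it suffices to treat deterministic $k_n$ with $k_n/n^\alpha\to s$. If $s=0$, apply Theorem \ref{cond} along subsequences, with $L_n=k_n+\ell_n=o(n^\alpha)$. If $s>0$, take $L_n=n^\alpha$. Then $\lambda=0$, $y\equiv s$, $\sigma_n=m_n^{\alpha/2}$, and $\mathcal R$ is the identity. On bounded time intervals,
\[
0\le\hat k_n[t]-k_n\le C\tau_n^\alpha\theta_n(k_n)=O(\tau_n^\alpha)=o(\sigma_n).
\]
By \eqref{W}, the covariance of $W+\sqrt s\,U$ is $s(t^\alpha+t'^\alpha-|t-t'|^\alpha)$, which is that of $\sqrt{2s}\,B_{\alpha/2}$.

(ii) Take $L_n=\ell_n$, so that $\lambda=1$ and $y_0=0$. Since $\int_0^t(t-r)^{\alpha-1}r^{-\gamma}\d r=b_\alpha t^{\alpha\gamma}$, the function $y(t)=xt^{\alpha\gamma}$ solves \eqref{y} when $x^{1+1/\alpha}=\beta^{1/\alpha}b_\alpha$. By uniqueness it is the limit.
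\end{proof}

Part (ii) is the counterpart, for the population itself, of the entrance of \eqref{RS} from the origin. After $n^{1+\alpha}$ steps, a population started from one cluster has of the order of $n^{\alpha(1+\alpha^2)/(1+\alpha)}$ clusters, a vanishing fraction of the equilibrium number.

\begin{thebibliography}{99}\small
\bibitem[Arbel et al.(2017)]{AFNT17} Arbel, J., Favaro, S., Nipoti, B. and Teh, Y.W. (2017). Bayesian nonparametric inference for discovery probabilities: credible intervals and large sample asymptotics. \emph{Statist. Sinica} \textbf{27}, 839--858.
\bibitem[Armend\'ariz and Loulakis(2011)]{AL11} Armend\'ariz, I. and Loulakis, M. (2011). Conditional distribution of heavy tailed random variables on large deviations of their sum. \emph{Stochastic Process. Appl.} \textbf{121}, 1138--1147.
\bibitem[Bercu and Favaro(2024)]{BF24} Bercu, B. and Favaro, S. (2024). A martingale approach to Gaussian fluctuations and laws of iterated logarithm for Ewens--Pitman model. \emph{Stochastic Process. Appl.} \textbf{178}, 104493.
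\bibitem[Cl\'ement and Nohel(1981)]{CN81} Cl\'ement, Ph. and Nohel, J.A. (1981). Asymptotic behavior of solutions of nonlinear Volterra equations with completely positive kernels. \emph{SIAM J. Math. Anal.} \textbf{12}, 514--535.
\bibitem[Doney(1997)]{D97} Doney, R.A. (1997). One-sided local large deviation and renewal theorems in the case of infinite mean. \emph{Probab. Theory Related Fields} \textbf{107}, 451--465.
\bibitem[Durieu and Wang(2016)]{DW16} Durieu, O. and Wang, Y. (2016). From infinite urn schemes to decompositions of self-similar Gaussian processes. \emph{Electron. J. Probab.} \textbf{21}, no.~43.
\bibitem[Forman et al.(2022)]{FRSW22} Forman, N., Rizzolo, D., Shi, Q. and Winkel, M. (2022). A two-parameter family of measure-valued diffusions with Poisson--Dirichlet stationary distributions. \emph{Ann. Appl. Probab.} \textbf{32}, 2211--2253.
\bibitem[Gnedenko and Kolmogorov(1954)]{GK54} Gnedenko, B.V. and Kolmogorov, A.N. (1954). \emph{Limit Distributions for Sums of Independent Random Variables}. Addison-Wesley.
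\bibitem[Hall and Heyde(1980)]{HH80} Hall, P. and Heyde, C.C. (1980). \emph{Martingale Limit Theory and Its Application}. Academic Press.
\bibitem[Kaluza(1928)]{K28} Kaluza, T. (1928). \"Uber die Koeffizienten reziproker Potenzreihen. \emph{Math. Z.} \textbf{28}, 161--170.
\bibitem[Lei and Nualart(2009)]{LN09} Lei, P. and Nualart, D. (2009). A decomposition of the bifractional Brownian motion and some applications. \emph{Statist. Probab. Lett.} \textbf{79}, 619--624.
\bibitem[Lijoi et al.(2007)]{LMP07} Lijoi, A., Mena, R.H. and Pr\"unster, I. (2007). Controlling the reinforcement in Bayesian non-parametric mixture models. \emph{J. R. Stat. Soc. Ser. B} \textbf{69}, 715--740.
\bibitem[Petrov(2009)]{P09} Petrov, L. (2009). Two-parameter family of infinite-dimensional diffusions on the Kingman simplex. \emph{Funct. Anal. Appl.} \textbf{43}, 279--296.
\bibitem[Pitman(2006)]{P06} Pitman, J. (2006). \emph{Combinatorial Stochastic Processes}. Lecture Notes in Math. 1875, Springer.
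\bibitem[Rosen(1991)]{R91} Rosen, J. (1991). Second order limit laws for the local times of stable processes. \emph{S\'eminaire de Probabilit\'es XXV}, 407--424.
\bibitem[Ruggiero(2014)]{R14} Ruggiero, M. (2014). Species dynamics in the two-parameter Poisson--Dirichlet diffusion model. \emph{J. Appl. Probab.} \textbf{51}, 174--190.
\bibitem[Ruggiero and Sordello(2016)]{RS16} Ruggiero, M. and Sordello, M. (2016). Clustering dynamics in a class of normalised generalised gamma dependent priors. arXiv:1608.00733.
\bibitem[Ruggiero et al.(2013)]{RWF13} Ruggiero, M., Walker, S.G. and Favaro, S. (2013). Alpha-diversity processes and normalized inverse-Gaussian diffusions. \emph{Ann. Appl. Probab.} \textbf{23}, 386--425.
\bibitem[Wang(2026)]{W26} Wang, Y. (2026). On central limit theorems for the Ewens--Pitman model. arXiv:2603.16431.
\bibitem[Xu(2021)]{X21} Xu, W. (2021). Stochastic Volterra equations for the local times of spectrally positive stable processes. arXiv:2105.02349.
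\end{thebibliography}

\end{document}
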